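# A mean value multiplier rule for nonsmooth fractional multiobjective optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider fractional multiobjective optimization problems on Asplund spaces with locally Lipschitz data, finitely many inequality and equality constraints, and a locally closed constraint set. At a local weakly efficient solution, the Fritz John multipliers and limiting subgradients can be chosen to satisfy an additional inequality of mean value type. The inequality may be prescribed by any admissible variation, in which each function is translated separately and the right-hand sides are perturbed. This strengthens the conclusion of the Karush–Kuhn–Tucker theorem of Chuong and Kim and weakens its constraint qualification. In particular, without equality constraints, one sequence of strictly feasible points with a linear margin yields KKT multipliers, even when calmness and asymptotic regularity fail. Under the original qualification or a local error bound, the new rule characterizes local weak efficiency. An example shows that two variations cannot in general be prescribed at once.

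**Keywords** Fractional multiobjective programming · Optimality condition · Limiting/Mordukhovich subdifferential · Constraint qualification · Mean value inequality

**Mathematics Subject Classification** 49J52 · 90C29 · 90C32 · 90C46

## 1 Introduction

Ratios of nonsmooth functions are seldom convex, so the limiting subdifferential is a natural tool for *fractional multiobjective optimization problems*. Chuong and Kim (2016, Theorem 3.3) used it to prove a Karush–Kuhn–Tucker (KKT) condition for weakly efficient solutions in Asplund spaces. They assume that there are no abnormal multipliers, that the constraint set is sequentially normally compact, and that the numerators are nonpositive at the solution. The last two assumptions can be avoided by known means (cf. Mordukhovich 2006b, Sect. 5.1).

Other work relaxes the first assumption. KKT multipliers exist under calmness, which goes back to Clarke (1976), and hence under a local error bound. In finite dimensions they also exist under asymptotic regularity (Mehlitz 2020; see Tuyen et al. 2019 for approximate multiobjective KKT conditions). An error bound in one critical direction is enough, and it yields directional subgradients (Gfrerer 2013; Mao and Ye 2026).

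In this work we show that the multipliers can be required to satisfy one more inequality, chosen in advance from a large family. Suppose that each function in the problem is translated by its own vector $tv_a$ and that the right-hand sides are changed by $tw$. If the resulting system is solvable up to $o(t)$ along a sequence approaching the solution, then there are Fritz John multipliers $\mu$ and weighted limiting subgradients $x_a^*$ with
$$\sum_a\langle x_a^*,v_a\rangle\le\langle\mu,w\rangle .$$
This is Theorem 3.4. It needs no constraint qualification, and its multipliers are of KKT type under calmness. The case $(v,w)=(0,0)$ contains the theorem of Chuong and Kim, together with its calm and directional versions. Nonzero variations give the following further results.

- KKT conditions hold under a Slater-type condition that implies neither calmness, nor asymptotic regularity, nor an error bound in any critical direction (Corollary 3.6 and Example 3.7).
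- In finite dimensions, the approximate KKT condition can be strengthened by the same inequality (Theorem 3.8).
- Under the qualification of Chuong and Kim, or under calmness, one of the limiting subdifferentials of the objective or inequality data can be cut down to either nonempty side of a hyperplane that misses it. If, in addition, the space is finite-dimensional and the multipliers and subgradients are unique up to scaling, the subgradients are Fréchet subgradients (Sect. 4).

The closest earlier idea is the lower estimate of directional derivatives of optimal value functions by multipliers, due to Gauvin and Tolle (1977) and Rockafellar (1982). Our inequality is of that type. Here it is obtained at a given local solution, for limiting subgradients, with no compactness or attainment assumption, and in the presence of abnormal multipliers. The last point produces the new constraint qualification. Giving each function its own argument is the familiar decoupling technique (see Borwein and Zhu 2005), and applying Ekeland's principle after a small shift of the objective level follows Clarke (1976). For smooth mappings into closed sets, Benko and Gfrerer (2017) combined limiting normals with polars of tangent subcones in their notion of $\mathcal Q_M$-stationarity.

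Section 2 collects the tools we need. Section 3 proves the necessary conditions and then a converse. Section 4 treats the selection of multipliers and its limits.

## 2 Preliminaries

We follow the notation of Mordukhovich (2006a). The space $X$ is *Asplund*, so bounded sequences in $X^*$ have weak\* convergent subsequences. We equip $X\times\mathbb R$ with the sum norm and $\mathbb R^d$ with the Euclidean norm. The symbols $B(x,\rho)$, $d(\cdot,\Omega)$, $\delta(\cdot;\Omega)$ and $\Omega^\circ$ denote the closed ball, the distance function, the indicator function and the polar cone.

We write $\widehat\partial$ and $\widehat N$ for the Fréchet subdifferential and normal cone, and $\partial$ and $N$ for their limiting counterparts. If $\psi$ is Lipschitz and $\Omega$ is closed around $\bar x$, then $\partial\psi(\bar x)$ and $N(\bar x;\Omega)$ consist of the weak\* limits of sequences of Fréchet subgradients and normals at points tending to $\bar x$ (Mordukhovich 2006a, Theorem 2.34). The *contingent cone* $T(\bar x;\Omega)$ consists of the limits of $(z_\nu-\bar x)/t_\nu$ with $z_\nu\in\Omega$ and $t_\nu\to0^+$.

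**Lemma 2.1** (Ekeland 1974) *Let $\theta$ be lower semicontinuous and bounded below on a complete metric space $(D,\operatorname{dist})$, let $\theta(y_0)<\infty$, and let $\eta>0$. Then some $\hat y\in D$ satisfies*
$$\theta(\hat y)+\eta\operatorname{dist}(\hat y,y_0)\le\theta(y_0),\qquad \theta(y)+\eta\operatorname{dist}(y,\hat y)\ge\theta(\hat y)\quad\forall y\in D .$$

**Lemma 2.2** (See Mordukhovich 2006a, Theorems 2.33 and 3.36) *Let $\theta_1,\dots,\theta_n$ be functions on an Asplund space that are finite at $\bar y$ and lower semicontinuous around it. Assume that all but at most one are Lipschitz around $\bar y$.*

(i) *If $\bar y$ is a local minimizer of $\sum_i\theta_i$, then for every $\eta>0$ there are $y_i\in B(\bar y,\eta)$ and $y_i^*\in\widehat\partial\theta_i(y_i)$ with $\|\sum_iy_i^*\|\le\eta$.*

(ii) *One has $\partial(\sum_i\theta_i)(\bar y)\subset\sum_i\partial\theta_i(\bar y)$.*

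We also use an elementary fact. If $\mathcal K\subset\mathbb R^d$ is a closed convex cone, then $d(\cdot,\mathcal K)$ is continuously differentiable outside $\mathcal K$, and its gradient there is a unit vector of $\mathcal K^\circ$.

## 3 Optimality conditions in fractional multiobjective optimization

Let $\Omega\subset X$ be locally closed, and let $K\ne\emptyset$, $I$, $J$ be disjoint finite index sets. We consider the problem
$$\min\nolimits_{\mathbb R^K_+}\Big\{f(x):=\Big(\frac{p_k(x)}{q_k(x)}\Big)_{k\in K}\ \Big|\ x\in C\Big\},\tag{P}$$
where
$$C:=\{x\in\Omega\mid g_i(x)\le0,\ i\in I,\ \ h_j(x)=0,\ j\in J\}.$$
Fix $\bar x\in C$. Throughout, all the functions are Lipschitz around $\bar x$ and $q_k(\bar x)>0$ for $k\in K$. Put
$$r_k:=f_k(\bar x),\qquad \varphi_k:=p_k-r_kq_k,\qquad I(\bar x):=\{i\in I\mid g_i(\bar x)=0\}.$$

**Definition 3.1** The point $\bar x$ is a *local weakly efficient solution* of (P), written $\bar x\in\mathcal S^w_{\rm loc}(P)$, if no $x\in C$ near $\bar x$ satisfies $f_k(x)<f_k(\bar x)$ for all $k\in K$. Equivalently, $\max_k\varphi_k\ge0$ on $C$ near $\bar x$.

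We list the functions
$$p_k,\quad -r_kq_k\quad(k\in K),\qquad g_i\quad(i\in I(\bar x)),\qquad h_j\quad(j\in J)$$
as one family $(\psi_a)_{a\in A}$, with indices $k,k',i,j$ respectively. Write $\mathbb R^d:=\mathbb R^K\times\mathbb R^{I(\bar x)}\times\mathbb R^J$. A vector $\mu=(\lambda,\beta,\gamma)\in\mathbb R^d$ assigns to this family the weights
$$\mu_k=\mu_{k'}:=\lambda_k,\qquad \mu_i:=\beta_i,\qquad \mu_j:=\gamma_j .$$

**Definition 3.2** A *multiplier system* at $\bar x$ consists of $\mu=(\lambda,\beta,\gamma)\ne0$ with $\lambda\ge0$, $\beta\ge0$, and of elements $x_a^*\in X^*$ such that
$$x_a^*\in\partial(\mu_a\psi_a)(\bar x)\quad(a\in A),\qquad x_0^*:=-\sum_{a\in A}x_a^*\in N(\bar x;\Omega).\tag{3.1}$$
It is *normal* if $\lambda\ne0$, and *abnormal* otherwise. Condition (CQ) holds if there is no abnormal system.

This (CQ) is the qualification of Chuong and Kim (2016, Definition 3.2). Under their assumption $p_k(\bar x)\le0$ we have $\partial(-r_kq_k)(\bar x)=-r_k\partial q_k(\bar x)$. A normal system then gives exactly their KKT condition
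$$0\in\sum_{k}\lambda_k\big(\partial p_k(\bar x)-r_k\partial q_k(\bar x)\big)+\sum_{i\in I(\bar x)}\beta_i\partial g_i(\bar x)+\sum_j|\gamma_j|\big(\partial h_j(\bar x)\cup\partial(-h_j)(\bar x)\big)+N(\bar x;\Omega).\tag{3.2}$$

For $v=(v_a)\in X^A$ define
$$\Psi(x;v):=\Big(\big(p_k(x+v_k)-r_kq_k(x+v_{k'})\big)_{k},\ \big(g_i(x+v_i)\big)_{i\in I(\bar x)},\ \big(h_j(x+v_j)\big)_{j}\Big),$$
and let $\Psi(x):=\Psi(x;0)$. Thus $\Psi(\bar x)=0$ and $\langle\mu,\Psi(x;v)\rangle=\sum_a\mu_a\psi_a(x+v_a)$. Finally, put
$$Q:=\mathbb R_-^K\times\mathbb R_-^{I(\bar x)}\times\{0\},\qquad \operatorname{res}(x):=\max\{0,\ g_i(x),\ |h_j(x)|\ :\ i\in I(\bar x),\ j\in J\}.$$

**Definition 3.3** A pair $(v,w)\in X^A\times\mathbb R^d$ is an *admissible variation* if there are $z_\nu\in\Omega$ with $z_\nu\to\bar x$, and $t_\nu\to0^+$, such that
$$d\big(\Psi(z_\nu;t_\nu v)-t_\nu w,\ Q\big)=o(t_\nu).\tag{3.3}$$

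The zero variation is admissible, with $z_\nu=\bar x$. No relation between $t_\nu$ and $\|z_\nu-\bar x\|$ is required, so variations of every order are allowed. We now state the main result.

**Theorem 3.4** *Let $\bar x\in\mathcal S^w_{\rm loc}(P)$, and let $(v,w)$ be admissible along $(z_\nu,t_\nu)$. Take any $\rho_\nu\to0^+$ with $t_\nu/\rho_\nu\to0$.*

(i) *There is a multiplier system such that*
$$\sum_{a\in A}\langle x_a^*,v_a\rangle\le\langle\mu,w\rangle.\tag{3.4}$$

(ii) *Suppose that, for some $\kappa>0$, the calmness inequality*
$$\max_k\varphi_k(x)+\kappa\operatorname{res}(x)\ge0\tag{3.5}$$
*holds on $\Omega\cap B(z_\nu,\rho_\nu)$ for all large $\nu$. Then the system in* (i) *can be chosen normal, with $\sum_i\beta_i+\sum_j|\gamma_j|\le\kappa\sum_k\lambda_k$.*

*In both cases, along a subsequence, each $x_a^*$ is a weak\* limit of Fréchet subgradients of $\mu_a\psi_a$ at points of $B(z_\nu,\rho_\nu)$. Likewise, $x_0^*$ is a weak\* limit of Fréchet normals to $\Omega$ at points of these balls.*

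*Proof* In case (i) let $\mathcal K:=Q$. In case (ii) let $\mathcal K$ be the closed convex cone
$$Q_\kappa:=\Big\{y\in\mathbb R^d\ \Big|\ \max_{k}y_k+\kappa\max\{0,\ y_i,\ |y_j|:i\in I(\bar x),\ j\in J\}\le0\Big\}\supset Q.$$
Let $e\in\mathbb R^d$ have entries $1$ on $K$ and $0$ elsewhere. The inactive constraints hold near $\bar x$. Hence weak efficiency in case (i), and (3.5) in case (ii), give for large $\nu$
$$\Psi(x)+\tau e\notin\mathcal K\qquad\forall x\in\Omega\cap B(z_\nu,\rho_\nu),\ \ \forall\tau>0.\tag{3.6}$$

Put $Y(x,s):=\Psi(x;sv)-sw$. Let $L$ be a Lipschitz constant for $Y$ near $(\bar x,0)$ and for each $\psi_a$ near $\bar x$. By (3.3) there are $\varepsilon_\nu\to0^+$ with
$$d\big(Y(z_\nu,t_\nu)+t_\nu^2e,\ Q\big)\le\varepsilon_\nu t_\nu.\tag{3.7}$$
Set $\eta_\nu:=\sqrt{t_\nu/\rho_\nu}$. Fix a large $\nu$, so that $\varepsilon_\nu\le1$ and $\eta_\nu\le1/2$, and drop the index.

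*Step 1: reducing the size of the perturbation.* Define
$$F(x,s):=d\big(Y(x,s)+t^2e,\mathcal K\big),\qquad H(x,s):=F(x,s)-\varepsilon s,$$
$$D:=\{(x,s)\in(\Omega\cap B(z,\rho))\times[0,t]\mid H(x,s)\le0\}.$$
The set $D$ is closed. It contains $(z,t)$ by (3.7), and it has no point with $s=0$ by (3.6).

Apply Lemma 2.1 on $D$ to the function $(x,s)\mapsto s$, starting from $(z,t)$. We obtain $(\hat x,\hat s)\in D$ with $\hat s>0$, $\|\hat x-z\|\le t/\eta=\eta\rho\le\rho/2$, and
$$s+\eta\big(\|x-\hat x\|+|s-\hat s|\big)\ge\hat s\qquad\forall(x,s)\in D.\tag{3.8}$$

Let $(x,s)\in\Omega\times\mathbb R$ be close to $(\hat x,\hat s)$, with $\hat s-s>2\eta\|x-\hat x\|$. Since $\eta\le1/2$, this point violates the inequality in (3.8). It is therefore outside $D$, which means $H(x,s)>0$. By continuity,
$$H\big(x,\ s-2\eta\|x-\hat x\|\big)\ge0$$
for all $(x,s)\in\Omega\times(-\infty,\hat s]$ near $(\hat x,\hat s)$. Since $H$ is $(L+1)$-Lipschitz, it follows that
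$$H(\hat x,\hat s)=0,\qquad H(x,s)\ge-2(L+1)\eta\|x-\hat x\|\tag{3.9}$$
for the same points $(x,s)$.

*Step 2: approximate multipliers.* By (3.9), $F(\hat x,\hat s)=\varepsilon\hat s>0$. So $d(\cdot,\mathcal K)$ is differentiable at $Y(\hat x,\hat s)+t^2e$, with a gradient $\mu\in\mathcal K^\circ$ of norm one. As $Y$ is Lipschitz,
$$F(x,s)-F(\hat x,\hat s)\le\langle\mu,Y(x,s)-Y(\hat x,\hat s)\rangle+\eta\big(\|x-\hat x\|+|s-\hat s|\big)$$
near $(\hat x,\hat s)$. Put $c:=2L+3$. Together with (3.9), this shows that $(\hat x,\hat s)$ is a local minimizer of
$$\sum_a\mu_a\psi_a(x+sv_a)-s\big(\langle\mu,w\rangle+\varepsilon\big)+c\eta\big(\|x-\hat x\|+|s-\hat s|\big)+\delta\big((x,s);\Omega\times(-\infty,\hat s]\big).$$

The function $(x,s)\mapsto\mu_a\psi_a(x+sv_a)$ is constant in the direction $(-v_a,1)$. Its Fréchet subgradients therefore have the form $(x^*,\langle x^*,v_a\rangle)$ with $x^*\in\widehat\partial(\mu_a\psi_a)(x+sv_a)$. A Fréchet normal to $\Omega\times(-\infty,\hat s]$ consists of a Fréchet normal to $\Omega$ and a nonnegative number.

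Apply Lemma 2.2(i) with tolerance $\min\{\eta,t\}$. We obtain points $x_a$, $x_0$ and elements $x_a^*\in\widehat\partial(\mu_a\psi_a)(x_a)$, $x_0^*\in\widehat N(x_0;\Omega)$ such that
$$\Big\|x_0^*+\sum_ax_a^*\Big\|\le(c+1)\eta,\qquad \sum_a\langle x_a^*,v_a\rangle\le\langle\mu,w\rangle+\varepsilon+(c+1)\eta.\tag{3.10}$$
All these points lie within $\rho/2+t+2t\max_a\|v_a\|$ of $z$, and hence in $B(z,\rho)$ when $\nu$ is large.

*Step 3: passing to the limit.* Restore the index $\nu$. We have $\|x_a^{*\nu}\|\le L|\mu_a^\nu|$, and $x_0^{*\nu}$ is bounded by (3.10). Along a subsequence, $\mu^\nu\to\mu\in\mathcal K^\circ$ with $\|\mu\|=1$, and all the dual sequences converge weak\*, say to $x_a^*$ and $x_0^*$.

If $\mu_a\ne0$, then $(\mu_a/\mu_a^\nu)x_a^{*\nu}\in\widehat\partial(\mu_a\psi_a)(x_a^\nu)$ for large $\nu$, and these elements also converge weak\* to $x_a^*$. If $\mu_a=0$, then $x_a^*=0$. Thus (3.10) yields (3.1), (3.4) and the last assertion of the theorem. The signs $\lambda\ge0$ and $\beta\ge0$ follow from $\mathcal K^\circ\subset Q^\circ$.

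In case (ii), the vector with entries $-\kappa$ on $K$, $1$ on $I(\bar x)$ and $\operatorname{sgn}\gamma_j$ on $J$ belongs to $Q_\kappa$. Pairing it with $\mu\in Q_\kappa^\circ$ gives the stated bound. Since $\mu\ne0$, the bound forces $\lambda\ne0$. □

**Remark 3.5** (a) Under (CQ), the system in (i) is normal for *every* admissible variation. The zero variation gives Theorem 3.3 of Chuong and Kim (2016).

(b) Suppose that the local error bound $d(x,C)\le\kappa_0\operatorname{res}(x)$ holds for $x\in\Omega$ near $\bar x$. Since $\max_k\varphi_k$ is Lipschitz and nonnegative on $C$ near $\bar x$, inequality (3.5) holds on $\Omega$ near $\bar x$ for some $\kappa$. So (ii) applies to every admissible variation.

(c) Let $u\ne0$ be a *critical direction*, meaning that $z_\nu=\bar x+\tau_\nu u_\nu\in\Omega$ and $d(\Psi(z_\nu),Q)=o(\tau_\nu)$ for some $u_\nu\to u$ and $\tau_\nu\to0^+$. Choose $t_\nu=o(\tau_\nu)$ with $d(\Psi(z_\nu),Q)=o(t_\nu)$, and let $\rho_\nu:=\sqrt{t_\nu\tau_\nu}$. The zero variation then gives limiting subgradients and normals *in the direction* $u$, and the error bound in (b) is needed only in that direction. This recovers, for (P), a directional rule of the kind proved by Gfrerer (2013) and Mao and Ye (2026).

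Inequality (3.4) can also exclude abnormal systems, which leads to a weaker qualification.

**Corollary 3.6** *Let $\bar x\in\mathcal S^w_{\rm loc}(P)$. A normal multiplier system exists under each of the following conditions.*

(i) *There is an admissible variation for which every abnormal system violates* (3.4).

(ii) *There is no abnormal system with $\beta=0$, and there are $M\ge0$, $t_\nu\to0^+$ and $z_\nu\in\Omega$ with $z_\nu\to\bar x$ such that*
$$g_i(z_\nu)\le-t_\nu\ \ (i\in I(\bar x)),\qquad h_j(z_\nu)=o(t_\nu)\ \ (j\in J),\qquad\varphi_k(z_\nu)\le Mt_\nu\ \ (k\in K).$$
*In this case one can require $\sum_i\beta_i\le M\sum_k\lambda_k$.*

(iii) *One has $J=\emptyset$, $I(\bar x)\neq\emptyset$ and*
$$\liminf_{x\to\bar x,\ x\in\Omega\setminus\{\bar x\}}\ \frac{\max_{i\in I(\bar x)}g_i(x)}{\|x-\bar x\|}<0.\tag{3.11}$$

*Proof* Under (i), the system given by Theorem 3.4(i) cannot be abnormal.

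Under (ii), let $v=0$ and let $w$ have entries $M$ on $K$, $-1$ on $I(\bar x)$ and $0$ on $J$. This variation is admissible, and (3.4) reads $\sum_i\beta_i\le M\sum_k\lambda_k$. If $\lambda=0$, then $\beta=0$, which is excluded.

Under (iii), take $z_\nu$ realizing (3.11) and $t_\nu:=c\|z_\nu-\bar x\|$ with $c>0$ small. The Lipschitz property of $\varphi_k$ supplies $M$, so (ii) holds. □

Condition (i) holds vacuously under (CQ). When $J=\emptyset$ and $I(\bar x)\ne\emptyset$, (CQ) also implies (3.11). Indeed, if (3.11) fails, then $0\in\widehat\partial(\max_{i\in I(\bar x)}g_i+\delta(\cdot;\Omega))(\bar x)$. The sum rule and the maximum rule (Mordukhovich 2006a, Theorem 3.46) then give an abnormal system.

The next example separates (3.11) from the other qualifications mentioned in the introduction.

**Example 3.7** Let $X=\Omega=\mathbb R^2$, and take one objective and one inequality:
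$$p(a,b):=-1-b-\tfrac12|a|,\qquad q:=1,\qquad g(a,b):=\min\{|a|+b,\ a^2+b^2\}.$$
Then $C=\{b\le-|a|\}$, the point $\bar x=0$ is a solution, and $\partial g(0)=\{0\}\cup([-1,1]\times\{1\})$. The following qualifications all fail.

- (CQ) fails because $0\in\partial g(0)$.
- Calmness fails because $\varphi(0,b)+\kappa\operatorname{res}(0,b)=-b+\kappa b^2<0$ for small $b>0$.
- The error bound fails in every critical direction. Such a direction satisfies $b\ge-|a|/2$ and so lies outside $C$. Along it, $g$ is quadratic while $d(\cdot,C)$ grows linearly.
- Asymptotic regularity fails because $\frac1{2s}\nabla g(s,0)=(1,0)\notin\mathbb R_+\partial g(0)$ for small $s>0$.
- The Abadie and Guignard conditions fail because $\{u\mid g'(0;u)\le0\}=\mathbb R^2$, whereas $T(0;C)=C$.

However, $g(0,-t)=-t$, so (3.11) holds. Corollary 3.6 applies to this constraint with every choice of objectives in (P) for which $0$ is a local weakly efficient solution.

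In finite dimensions, approximate KKT conditions hold with no qualification. They too admit the additional inequality.

**Theorem 3.8** *Let $\dim X<\infty$, let $\bar x\in\mathcal S^w_{\rm loc}(P)$, and let $(v,w)$ be admissible. Put $Y(x,s):=\Psi(x;sv)-sw$. Then there are $(x_n,s_n)\to(\bar x,0)$, vectors $\mu^n\in Q^\circ$ with $\sum_k\lambda_k^n=1$, and*
$$(\xi_n,\sigma_n)\in\partial\big(\langle\mu^n,Y\rangle+\delta(\cdot;\Omega\times\mathbb R)\big)(x_n,s_n)$$
*such that $\xi_n\to0$ and $\limsup_n\sigma_n/\|\mu^n\|\le0$.*

*Proof* Fix a small $\eta>0$, and let $z,t,\varepsilon$ be as in (3.7), with the index $\nu$ dropped. Put $Q_\infty:=Q$. For $\kappa\in(0,\infty]$ define
$$H_\kappa(x,s):=d\big(Y(x,s)+(t^2+\eta\|x-z\|)e,\ Q_\kappa\big)-\varepsilon s,$$
$$D_\kappa:=\{(x,s)\in(\Omega\cap B(z,\eta))\times[0,t]\mid H_\kappa(x,s)\le0\}.$$
These sets are compact, contain $(z,t)$, and decrease to $D_\infty$ as $\kappa\uparrow\infty$.

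For large $\nu$, weak efficiency shows that $D_\infty$ has no point with $s=0$. It also has no point with $\|x-z\|=\eta$. Otherwise a cluster point of such points, as $\nu\to\infty$, would be a point $x\in\Omega\cap B(\bar x,\eta)$ with $\Psi(x)+\eta^2e\in Q$, contradicting weak efficiency. Fix such a $\nu$ with $\varepsilon,\ t,\ \|z-\bar x\|\le\eta$. By compactness, $D_\kappa$ has the same two properties for some finite $\kappa$.

Let $(\hat x,\hat s)$ minimize $s$ over $D_\kappa$. Then $H_\kappa(x,s)>0$ at nearby points with $x\in\Omega$ and $s<\hat s$. Hence $H_\kappa(\hat x,\hat s)=0$, and $(\hat x,\hat s)$ is a local minimizer of
$$H_\kappa+L'\max\{0,s-\hat s\}+\delta(\cdot;\Omega\times\mathbb R),$$
where $L'$ is a Lipschitz constant of $H_\kappa$.

The distance in $H_\kappa$ equals $\varepsilon\hat s>0$ at this point. Let $\mu\in Q_\kappa^\circ$ be the corresponding unit gradient of $d(\cdot,Q_\kappa)$. As in Step 3 above, $\lambda\ne0$. The function $H_\kappa$ differs from
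$$\langle\mu,Y(x,s)\rangle+\eta\Big(\sum_k\lambda_k\Big)\|x-z\|-\varepsilon s$$
by a function with strict derivative zero at $(\hat x,\hat s)$. Fermat's rule and Lemma 2.2(ii) give
$$(\xi,\sigma)\in\partial\big(\langle\mu,Y\rangle+\delta(\cdot;\Omega\times\mathbb R)\big)(\hat x,\hat s),\qquad\|\xi\|\le\eta\sum_k\lambda_k,\qquad\sigma\le\varepsilon\le\eta\|\mu\|.$$
Divide by $\sum_k\lambda_k$ and let $\eta\to0$. □

For the zero variation this is an approximate KKT condition of the type studied by Tuyen et al. (2019) and Mehlitz (2020). In general, the sum rule gives $\sigma_n=\sum_a\langle x_a^{*n},v_a\rangle-\langle\mu^n,w\rangle$ with $x_a^{*n}\in\partial(\mu_a^n\psi_a)(x_n+s_nv_a)$. So the new requirement is an asymptotic form of (3.4).

Condition (3.2) alone does not imply weak efficiency (Chuong and Kim 2016, Example 3.6). The following elementary converse shows that the family (3.4) loses no information.

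**Theorem 3.9** *If every admissible variation of the form $(0,w)$ admits a normal system satisfying* (3.4), *then $\bar x\in\mathcal S^w_{\rm loc}(P)$. Consequently, under* (CQ) *or a local error bound, $\bar x\in\mathcal S^w_{\rm loc}(P)$ if and only if every admissible variation admits a normal system satisfying* (3.4).

*Proof* Suppose that $\bar x\notin\mathcal S^w_{\rm loc}(P)$. Then there are $z_\nu\in C$ with $z_\nu\to\bar x$ and $t_\nu:=-\max_k\varphi_k(z_\nu)>0$. The variation $(0,-e)$ is admissible along $(z_\nu,t_\nu)$, and (3.4) forces $\lambda=0$, a contradiction. The equivalence now follows from Theorem 3.4 and Remark 3.5(a), (b). □

## 4 Selection of multipliers in fractional multiobjective optimization

In this section we specialize the variation. In Corollaries 4.1–4.3 we assume that

**(A)** $\bar x\in\mathcal S^w_{\rm loc}(P)$, and either (CQ) holds or (3.5) holds on $\Omega$ near $\bar x$ for some $\kappa>0$.

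Theorem 3.4 then gives a normal system for every admissible variation.

**Corollary 4.1** *Assume* (A).

(i) *Let $z_\nu\in\Omega$, $t_\nu\to0^+$ and $(z_\nu-\bar x)/t_\nu\to u$. For each $a\in A$, let $u_a\in X$ be such that $(\psi_a(\bar x+t_\nu u_a)-\psi_a(\bar x))/t_\nu\to d_a$. Then some normal system satisfies*
$$\langle x_0^*,u\rangle+\sum_a\langle x_a^*,u_a\rangle\le\sum_a\mu_ad_a .$$

(ii) *If the normal system is unique up to a positive factor, then $x_0^*\in T(\bar x;\Omega)^\circ$ and*
$$\langle x_a^*,u\rangle\le\liminf_{t\to0^+}\frac{\mu_a\psi_a(\bar x+tu)-\mu_a\psi_a(\bar x)}t\qquad\forall u\in X,\ a\in A.$$
*If also $\dim X<\infty$, then $x_0^*\in\widehat N(\bar x;\Omega)$ and $x_a^*\in\widehat\partial(\mu_a\psi_a)(\bar x)$ for all $a\in A$.*

*Proof* For (i), put $v_a:=u_a-u$, $w_k:=d_k+d_{k'}$, $w_i:=d_i$ and $w_j:=d_j$. This variation is admissible because the data are Lipschitz, and (3.4) is the stated inequality.

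For (ii), apply (i) with just one of the vectors $u,u_a$ nonzero. When that vector is $u_a$, take $z_\nu=\bar x$ and choose $t_\nu$ so that the difference quotients of $\psi_a$ converge and the lower limit is attained. In finite dimensions, the resulting inequalities characterize Fréchet normals and Fréchet subgradients of Lipschitz functions. □

The next consequence involves only the sets that already occur in the KKT condition.

**Corollary 4.2** *Assume* (A), *and let $\psi=\psi_a$ be one of $p_k$, $-r_kq_k$, $g_i$. Suppose that a hyperplane $\{x^*\mid\langle x^*,u\rangle=c\}$, with $u\neq0$, misses $\partial\psi(\bar x)$, and that*
$$S:=\{x^*\in\partial\psi(\bar x)\mid\langle x^*,u\rangle>c\}\ne\emptyset .$$
*Then there is a normal system with $x_a^*\in\mu_aS$.*

*Proof* By weak\* sequential compactness, there are $\alpha>0$ and an open ball $U$ around $\bar x$ such that
$$|\langle x^*,u\rangle-c|>2\alpha\qquad\forall x\in U,\ x^*\in\widehat\partial\psi(x).\tag{4.1}$$
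Put $c':=c+\alpha$ and $\chi_x(s):=\psi(x+su)-c's$. The function $\chi_x$ has no local minimizer $s$ with $x+su\in U$. Otherwise Lemma 2.2(i), applied with the indicator of the line $x+\mathbb Ru$, would give a Fréchet subgradient $x^*$ of $\psi$ at a point of $U$ with $|\langle x^*,u\rangle-c'|<\alpha$. This contradicts (4.1).

Since $S\ne\emptyset$, (4.1) provides $x_\nu\to\bar x$ and $x_\nu^*\in\widehat\partial\psi(x_\nu)$ with $\langle x_\nu^*,u\rangle>c+2\alpha$. Thus $\chi_{x_\nu}(s)>\chi_{x_\nu}(0)$ for small $s>0$. The absence of local minimizers then forces $\chi_{x_\nu}(-s)<\chi_{x_\nu}(0)$ whenever $s>0$ and $x_\nu-su\in U$. Letting $\nu\to\infty$, we get
$$\psi(\bar x-su)\le\psi(\bar x)-c's\qquad\text{for all small }s>0.$$

Take $v_a:=-u$, and let $w$ equal $-c'$ in the component of $\Psi$ that contains $\psi_a$. Let all other entries of $v$ and $w$ be zero. This variation is admissible with $z_\nu=\bar x$, and (3.4) gives $\langle x_a^*,u\rangle\ge c'\mu_a$. If $\mu_a>0$, then $x_a^*/\mu_a\in S$. If $\mu_a=0$, then $x_a^*=0\in\mu_aS$. □

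For instance, let $p(a,b)=-1+|a|-|b|$, $q=1$ and $\Omega=\{b\ge0\}$, with no other constraints. Then $\partial p(0)=[-1,1]\times\{-1,1\}$ and $N(0;\Omega)=\{0\}\times\mathbb R_-$, so (3.2) holds. It cannot be satisfied with a subgradient in $[-1,1]\times\{-1\}$. Corollary 4.2 therefore rejects the origin on the basis of these two sets alone.

We next obtain a Lagrangian inequality in the spirit of Levitin et al. (1978) and Ioffe (1979). It holds for Lipschitz data and uses only limiting KKT multipliers.

**Corollary 4.3** *Assume* (A), *and let $\Lambda$ be the set of unit vectors $\mu$ that occur in normal systems. For every $\varepsilon>0$,*
$$\sup_{\mu\in\Lambda}\langle\mu,\Psi(x)\rangle\ge-\varepsilon\|\Psi(x)\|\qquad\text{for all }x\in\Omega\text{ sufficiently near }\bar x.$$

*Proof* The set $\Lambda$ is nonempty by Theorem 3.4. Suppose that the inequality fails along $z_\nu\to\bar x$. Then $t_\nu:=\|\Psi(z_\nu)\|>0$, and we may assume that $\Psi(z_\nu)/t_\nu\to w$. The variation $(0,w)$ is admissible, yet $\langle\mu,w\rangle\le-\varepsilon$ for every $\mu\in\Lambda$. This contradicts Theorem 3.4. □

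The error here is measured by $\|\Psi(x)\|$ rather than $\|x-\bar x\|$. The inequality therefore remains informative along curves on which $\Psi$ vanishes to second or higher order.

We close by showing that Theorem 3.4 does not extend to two variations at once. This fails even under (CQ), with one variation moving only the numerator and the other only the denominator.

**Example 4.4** Let $P_{\pm1}:=[-1,1]\times\{\pm1\}$ and $P_0:=[-1,0]\times\{0\}$. The minimum of the support functions of these three sets is
$$\theta(a,b):=\min\big\{|a|-|b|,\ \max\{0,-a\}\big\}.$$
Inspection of its linear pieces and convex kinks gives $\partial\theta(0)=P_1\cup P_{-1}\cup\{0\}$.

Let $M\subset\mathbb R^2\times\mathbb R^2$ be the convex hull of the four points
$$c_{ss'}:=\Big(\frac{ss'}2-\frac14,\ s,\ -\frac{ss'}2-\frac14,\ s'\Big),\qquad s,s'\in\{-1,1\}.$$
Averaging over $s$, over $s'$, or over both shows that $M$ meets all nine sets $P_j\times P_k$.

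On $X=\mathbb R^2\times\mathbb R^2\times\mathbb R$, take
$$p(x,x',\tau):=-1+\theta(x)+\tau,\qquad q(x,x',\tau):=1+\theta(x').$$
Let $\Omega$ be the intersection of a small ball around $0$ with the cone
$$\{(x,x',\tau)\mid\tau+\langle c,(x,x')\rangle\ge0\ \ \forall c\in M\}.$$
There are no other constraints, so (CQ) holds.

Given $(x,x',\tau)\in\Omega$, choose $P_j$ and $P_k$ whose support functions attain $\theta(x)$ and $\theta(x')$, and take $c\in M\cap(P_j\times P_k)$. Then
$$p+q=\theta(x)+\theta(x')+\tau\ge\langle c,(x,x')\rangle+\tau\ge0.$$
Hence $\bar x=0$ is a solution, with $r=-1$.

The multiplier systems with $\lambda=1$ correspond to the pairs $(\xi,\xi')\in M\cap(\partial\theta(0)\times\partial\theta(0))$. We claim that these are exactly the four vertices.

- If $\xi\in P_s$ and $\xi'\in P_{s'}$ with $s,s'=\pm1$, then $(\xi,\xi')=c_{ss'}$.
- If $\xi=0$ and $\xi'\in P_{s'}$ with $s'=\pm1$, then the pair is the midpoint of $c_{1s'}$ and $c_{-1s'}$. Its first coordinate is $-1/4$, a contradiction. The symmetric case is the same.
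- The pair $(0,0)$ is excluded because $\xi_1+\xi_1'=-1/2$ on $M$.

Since $\theta(t,0)=0$ for $t\ge0$, translating $p$ alone by $(1,0)$ in $x$ is admissible with $w=0$. The same is true for translating $q$ alone by $(1,0)$ in $x'$. The corresponding inequalities (3.4) are $\xi_1\le0$ and $\xi_1'\le0$. Each holds at two vertices, but no vertex satisfies both.

## References

Benko, M., & Gfrerer, H. (2017). On estimating the regular normal cone to constraint systems and stationarity conditions. *Optimization*, *66*, 61–92.

Borwein, J. M., & Zhu, Q. J. (2005). *Techniques of variational analysis*. New York: Springer.

Chuong, T. D., & Kim, D. S. (2016). A class of nonsmooth fractional multiobjective optimization problems. *Annals of Operations Research*, *244*, 367–383.

Clarke, F. H. (1976). A new approach to Lagrange multipliers. *Mathematics of Operations Research*, *1*, 165–174.

Ekeland, I. (1974). On the variational principle. *Journal of Mathematical Analysis and Applications*, *47*, 324–353.

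Gauvin, J., & Tolle, J. W. (1977). Differential stability in nonlinear programming. *SIAM Journal on Control and Optimization*, *15*, 294–311.

Gfrerer, H. (2013). On directional metric regularity, subregularity and optimality conditions for nonsmooth mathematical programs. *Set-Valued and Variational Analysis*, *21*, 151–176.

Ioffe, A. D. (1979). Necessary and sufficient conditions for a local minimum. 3: Second order conditions and augmented duality. *SIAM Journal on Control and Optimization*, *17*, 266–288.

Levitin, E. S., Milyutin, A. A., & Osmolovskii, N. P. (1978). Conditions of high order for a local minimum in problems with constraints. *Russian Mathematical Surveys*, *33*(6), 97–168.

Mao, W., & Ye, J. J. (2026). Directional optimality conditions for optimization problems in Asplund spaces. arXiv:2608.26328.

Mehlitz, P. (2020). Asymptotic stationarity and regularity for nonsmooth optimization problems. *Journal of Nonsmooth Analysis and Optimization*, *1*. arXiv:2006.09734.

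Mordukhovich, B. S. (2006a). *Variational analysis and generalized differentiation. I. Basic theory*. Berlin: Springer.

Mordukhovich, B. S. (2006b). *Variational analysis and generalized differentiation. II. Applications*. Berlin: Springer.

Rockafellar, R. T. (1982). Lagrange multipliers and subderivatives of optimal value functions in nonlinear programming. *Mathematical Programming Study*, *17*, 28–66.

Tuyen, N. V., Yao, J.-C., & Wen, C.-F. (2019). A note on approximate Karush–Kuhn–Tucker conditions in locally Lipschitz multiobjective optimization. *Optimization Letters*, *13*, 163–174.
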